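# Bounding the Error for Almost Linear Complementarity Problems Using One Feasible Vector per Sign Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider complementarity problems given by a matrix plus a continuous nondecreasing diagonal function. To an approximate solution we attach one system of linear inequalities for each of the $2^n$ sign patterns. If each system has a feasible vector, then the error with respect to some solution lies in the convex hull of these vectors. No assumption on the matrix and no Lipschitz condition is needed. This contains the existence theorem of Alefeld and Wang, and it applies to every P-matrix.

The condition is also necessary, for compact convex bounds which either use the larger member of each complementary pair only as a lower bound, or satisfy an explicit condition on the active set. Without such a restriction, and with slope bounds as part of the data, the validity of a bound is undecidable. For P-matrices with bounded graph degree, norm and Chen–Xiang constant, the best bound of the first kind can be approximated to any fixed relative accuracy in the maximum norm with $O(n)$ operations.

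**Keywords:** Complementarity problem, feasible vector, P-matrix, error bound, Poincaré–Miranda theorem.

**Mathematics Subject Classification:** 90C33, 65G20, 65K10.

## 1 Introduction

For a function $F:R^n\to R^n$, the complementarity problem $NCP(F)$ asks for a vector $x^*$ with

$$x^*\ge 0,\qquad F(x^*)\ge 0,\qquad (x^*)^TF(x^*)=0, \tag{1.1}$$

or equivalently $\min\{x^*,F(x^*)\}=0$. We study *almost linear* functions

$$F(x)=Mx+\varphi(x), \tag{1.2}$$

where $M\in R^{n\times n}$, $\varphi(x)=(\varphi_i(x_i))$, and each $\varphi_i:R\to R$ is continuous and nondecreasing. A constant function $\varphi\equiv q$ gives the linear problem $LCP(M,q)$, whose feasible set is $FEA(M,q)=\{z\ge0\mid Mz+q\ge0\}$.

Let $\hat x\in R^n_+$ be an approximate solution, and put $w:=F(\hat x)$ and $\mathcal I:=\{1,\dots,n\}$. We may also know numbers $\gamma_i\in[0,\infty]$ with

$$|\varphi_i(t)-\varphi_i(\hat x_i)|\le\gamma_i|t-\hat x_i|\qquad (t\in R). \tag{1.3}$$

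The value $\gamma_i=\infty$ means that nothing is required, so it is always permitted.

Alefeld and Wang [3] use the index sets

$$\alpha=\{i\mid \hat x_i\le w_i\},\qquad \beta=\{i\mid \hat x_i>w_i\}. \tag{1.4}$$

They set $(\tilde x_i,\tilde y_i)=(\hat x_i,w_i)$ for $i\in\alpha$ and $(\tilde x_i,\tilde y_i)=(0,-|w_i|)$ for $i\in\beta$. They obtain $\tilde M$ from $M$ by replacing each off-diagonal element $m_{ij}$ by $-|m_{ij}|$, and put $\tilde q=\tilde M\tilde x+\tilde y$. Their main result [3, Theorem 2.1] states that every $z\in FEA(\tilde M,\tilde q)$ yields a solution $x^*$ with

$$|x^*-\hat x|\le r:=\tilde x+z, \tag{1.5}$$

provided that (1.3) holds on this box with finite $\gamma_i$. For H-matrices with positive diagonal they construct such a $z$ and improve the bound of Alefeld and Chen [1]. They leave open whether $z$ exists for all P-matrices.

Componentwise bounds for linear problems are also given by Wang and Yuan [16], and interval tests are given in [2]. For linear problems with a general P-matrix, Chen and Xiang [4] proved

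$$\|x^*-\hat x\|_p\le\kappa_p\|\min\{\hat x,w\}\|_p,\qquad \kappa_p:=\max_\Delta\|M_\Delta^{-1}\|_p,\qquad M_\Delta:=I-\Delta+\Delta M. \tag{1.6}$$

Here and below $\Delta$ is a diagonal matrix with elements in $[0,1]$. For a P-matrix every $M_\Delta$ is nonsingular [4].

We replace the single vector $z$ by a family of vectors. Let $\mathcal I=\alpha\cup\beta$ be any partition, for instance (1.4). Define the affine functions

$$a_i(u):=\hat x_i+u_i,\qquad v_i(u):=w_i+(Mu)_i,\qquad g_i(u):=\frac{v_i(u)+\gamma_iu_i}{1+\gamma_i},$$

where $g_i(u):=u_i$ if $\gamma_i=\infty$. Put

$$h_i^+:=\min\{a_i,v_i,g_i\},\qquad h_i^-:=\begin{cases}a_i&\text{if } i\in\alpha,\\ \max\{v_i,g_i\}&\text{if } i\in\beta.\end{cases} \tag{1.7}$$

For a sign pattern $\sigma\in\{-1,1\}^n$ let $\Sigma:=\operatorname{diag}(\sigma)$ and

$$H^\sigma(u):=(h_i^{\sigma_i}(u)),\qquad FEA_\sigma:=\{u\in R^n\mid \Sigma H^\sigma(u)\ge0\}. \tag{1.8}$$

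Each $FEA_\sigma$ is described by at most $3n$ linear inequalities, and we call its elements *feasible vectors*. If $\alpha=\emptyset$ and all $\gamma_i=\infty$, then $FEA_\sigma=\Sigma\, FEA(\Sigma M\Sigma,\Sigma w)$.

To say in which sense a bound is best possible, we must specify the problems for which it is to hold. Let $\mathcal C$ be the class of all pairs $(G,y)$ such that $y\in R^n_+$, $G(x)=Mx+\psi(x)$ is almost linear, $\psi$ satisfies (1.3) with $y$ in place of $\hat x$, and

$$y_i=\hat x_i,\ \ G_i(y)\ge w_i\quad(i\in\alpha),\qquad\quad y_i\ge\hat x_i,\ \ G_i(y)=w_i\quad(i\in\beta). \tag{1.9}$$

For the partition (1.4), this means that the larger of $\hat x_i$ and $w_i$ is used only as a lower bound. All members of $\mathcal C$ then have the same residual $\min\{\hat x,w\}$. Let $\mathcal C_0\subseteq\mathcal C$ consist of the pairs with $y=\hat x$ and $G(y)=w$. It contains $(F,\hat x)$.

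A set $E\subseteq R^n$ is an *enclosure* for one of these classes if, for every pair $(G,y)$ in the class, $NCP(G)$ has a solution in $y+E$. We will also use the following condition on $E$:

**(A)** For every $u\in E$ we have $a_i(u)>0$ for all $i\in\beta$, and $v_i(u)>0$ for all $i\in\alpha$ except possibly those with $\hat x_i=0$ and $\gamma_i=\infty$.

Our results are as follows.

- For every matrix $M$, a compact convex set is an enclosure for $\mathcal C$ if and only if it meets every $FEA_\sigma$. For sets satisfying (A), the same holds for $\mathcal C_0$ (Theorems 2.1 and 2.2).
- For every P-matrix the feasible vectors exist, and a suitable choice of them spans the least compact convex enclosure for $\mathcal C$ (Theorem 2.5). The single vector of [3] can fail to exist whenever $M$ is not an H-matrix with positive diagonal (Theorem 5.1).
- In general the test involves $2^n$ systems. For P-matrices with bounded graph degree, $\|M\|_\infty$ and $\kappa_\infty$, a family of size $O(n)$ approximates the least enclosure to any fixed relative accuracy (Theorem 3.2).
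- Without (A), no algorithm decides from $M,\hat x,w,\gamma$ whether a box is an enclosure for $\mathcal C_0$ (Theorem 4.1).
- For P-matrices and the partition (1.4), the least enclosure is never worse than (1.5) or (1.6). It can be better by an arbitrarily large factor (Theorem 5.1 and Example 6.1).

The idea of using one vector per sign pattern and locating a solution in their convex hull is due to Rohn. He characterized in this way the solvability of all systems in an interval family of linear equations [14], and he described the convex hull of the solution set in the regular case [13]; see also [12] for nonlinear equations. Section 2 carries this idea over to complementarity problems with an unknown monotone term. The additional difficulty is that the condition $\min\{x_i,F_i(x)\}\le0$ is not convex. Section 4 shows that this difficulty cannot be removed in general.

We close with some notation. Inequalities, moduli, minima and maxima of vectors are componentwise. We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\mathbf 1$ for the vector of ones. A P-matrix has positive principal minors. An H-matrix with positive diagonal is a matrix $M$ for which $\tilde M$ is a nonsingular M-matrix, that is, $\tilde M^{-1}\geq 0$.

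## 2 Error Estimation

We begin with the existence theorem. Its proof uses the Poincaré–Miranda theorem [10]: a continuous map $N:[-1,1]^n\to R^n$ has a zero if, for every $i$, $N_i(t)\ge0$ on the face $t_i=1$ and $N_i(t)\le0$ on the face $t_i=-1$.

**Theorem 2.1.** *Let $M\in R^{n\times n}$ be arbitrary, and let a vector $u^\sigma\in FEA_\sigma$ be given for every $\sigma\in\{-1,1\}^n$. Then $\operatorname{conv}\{u^\sigma\}$ is an enclosure for $\mathcal C$. In particular, $NCP(F)$ has a solution $x^*$ with*

$$\min_\sigma u_i^\sigma\le x_i^*-\hat x_i\le\max_\sigma u_i^\sigma,\qquad i=1,\dots,n. \tag{2.1}$$

*Proof.* Let $(G,y)\in\mathcal C$ and put $N_i(u):=\min\{y_i+u_i,\,G_i(y+u)\}$. We first show that

$$h_i^+(u)\ge0\ \Rightarrow\ N_i(u)\ge0,\qquad\quad h_i^-(u)\le0\ \Rightarrow\ N_i(u)\le0. \tag{2.2}$$

Write $\psi_i(y_i+u_i)-\psi_i(y_i)=s_iu_i$ with a finite $s_i\in[0,\gamma_i]$, and put $p_i:=v_i(u)+s_iu_i$. The number $p_i/(1+s_i)$ is a convex combination of $v_i(u)$ and $g_i(u)$. By (1.9) we have $G_i(y+u)\ge p_i$, with equality if $i\in\beta$. We also have $y_i+u_i\ge a_i(u)$, with equality if $i\in\alpha$.

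If $h_i^+(u)\ge0$, then $a_i(u)\ge0$ and $p_i\ge0$, so $N_i(u)\ge0$. If $h_i^-(u)\le0$, then $y_i+u_i\le0$ in the case $i\in\alpha$, and $G_i(y+u)=p_i\le0$ in the case $i\in\beta$. This proves (2.2).

For $t\in[-1,1]^n$ define

$$U(t):=\sum_\sigma\Big(\prod_{j=1}^n\frac{1+\sigma_jt_j}{2}\Big)u^\sigma .$$

The weights are nonnegative and sum to one. On the face $t_i=1$, only vectors $u^\sigma$ with $\sigma_i=1$ have a nonzero weight. These vectors satisfy $h_i^+\ge0$, and $h_i^+$ is concave, so $h_i^+(U(t))\ge0$ on this face. In the same way, the convexity of $h_i^-$ gives $h_i^-(U(t))\le0$ on the face $t_i=-1$.

By (2.2) and the Poincaré–Miranda theorem, $N\circ U$ has a zero $t$. Then $y+U(t)$ solves $NCP(G)$. □

The proof uses (1.3) only on the set $\hat x+\operatorname{conv}\{u^\sigma\}$. We now turn to the converse.

**Theorem 2.2.** *Let $M\in R^{n\times n}$ be arbitrary, and let $E\subseteq R^n$ be compact and convex. The following statements are equivalent:*

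1. *$E\cap FEA_\sigma\neq\emptyset$ for every $\sigma$;*
2. *$E$ is an enclosure for $\mathcal C$;*
3. *$E$ contains a zero of $H^\sigma$ for every $\sigma$.*

*If $E$ satisfies (A), they are also equivalent to:*

4. *$E$ is an enclosure for $\mathcal C_0$.*

*Proof.* The implications $3\Rightarrow1$ and $2\Rightarrow4$ are immediate, and $1\Rightarrow2$ is Theorem 2.1. We derive statement 3 simultaneously from statement 2, and from statement 4 together with (A). In the first case, choose $T$ larger than all values of $|a_i|$ and $|v_i|$ on $E$. In the second case, put $T=0$.

Fix $\sigma$ and define

$$y_i:=\begin{cases}\hat x_i+T&\text{if }\sigma_i=-1,\ i\in\beta,\\ \hat x_i&\text{otherwise,}\end{cases}\qquad w_i':=\begin{cases}w_i+T&\text{if }\sigma_i=-1,\ i\in\alpha,\\ w_i&\text{otherwise.}\end{cases}$$

For $k=1,2,\dots$ put $\gamma_i^k:=\min\{\gamma_i,k\}$ and

$$\psi_i^k(t):=w_i'-(My)_i+\gamma_i^k\cdot\begin{cases}\min\{0,t-y_i\}&\text{if }\sigma_i=1,\\ \max\{0,t-y_i\}&\text{if }\sigma_i=-1.\end{cases}$$

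With $G^k(x)=Mx+\psi^k(x)$, the pair $(G^k,y)$ belongs to $\mathcal C$, and it belongs to $\mathcal C_0$ if $T=0$. So $NCP(G^k)$ has a solution $y+u^k$ with $u^k\in E$.

Put $v_i'(u):=w_i'+(Mu)_i$ and $g_i^k(u):=(v_i'(u)+\gamma_i^ku_i)/(1+\gamma_i^k)$. The sign of a minimum or maximum depends only on the signs of its arguments. Hence at $u=u^k$ we have

$$\begin{aligned}\min\{y_i+u_i,\ v_i'(u),\ g_i^k(u)\}&=0&&\text{if }\sigma_i=1,\\ \min\{y_i+u_i,\ \max\{v_i'(u),g_i^k(u)\}\}&=0&&\text{if }\sigma_i=-1.\end{aligned} \tag{2.3}$$

The functions $g_i^k$ converge uniformly on $E$ to a function $g_i'$. We have $g_i'=g_i$ whenever $w_i'=w_i$. Let $u\in E$ be an accumulation point of $\{u^k\}$. Then (2.3) holds at $u$ with $g_i'$ in place of $g_i^k$. We consider three cases.

- Let $\sigma_i=1$. Then (2.3) says that $h_i^+(u)=0$.
- Let $\sigma_i=-1$ and $i\in\beta$. Then $y_i+u_i=a_i(u)+T>0$, so $\max\{v_i(u),g_i(u)\}=0$.
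- Let $\sigma_i=-1$ and $i\in\alpha$. Then $y_i+u_i=a_i(u)$. If $v_i'(u)=v_i(u)+T>0$, we obtain $a_i(u)=0$. The only other possibility is the exception in (A), where $g_i'=a_i$. The left side of (2.3) then equals $a_i(u)$, so again $a_i(u)=0$.

Thus $H^\sigma(u)=0$. □

Condition (A) holds for the partition (1.4) and all small $E$ when $\hat x$ is close to a solution with $x^*+F(x^*)>0$. It can also be used near degenerate solutions. If all $\gamma_i=\infty$ and $\alpha=\{i\mid\hat x_i=0\}$, then (A) holds whenever the maximum-norm radius of $E$ is less than every positive component of $\hat x$.

Applying Theorem 2.2 to closed balls gives the exact worst-case error.

**Corollary 2.3.** *Let $SOL(G)$ be the solution set of $NCP(G)$. For every matrix $M$ and every norm,*

$$\sup_{(G,y)\in\mathcal C}\operatorname{dist}(y,SOL(G))=\max_\sigma\operatorname{dist}(0,FEA_\sigma),$$

*where the distance to the empty set is $\infty$.*

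*Proof.* The sets $SOL(G)$ and $FEA_\sigma$ are closed. By Theorem 2.2, each side is therefore at most $\rho$ if and only if the closed ball of radius $\rho$ about $0$ is an enclosure for $\mathcal C$. □

Next we consider P-matrices. For $B\subseteq\mathcal I$, let $R^B$ be the space of vectors that vanish outside $B$. Let $H_B^\sigma(u)\in R^B$ be obtained from $H^\sigma(u)$ by setting the components outside $B$ to zero.

**Lemma 2.4.** *For all $u,u'$ and $\sigma$ there is a $\Delta$ such that*

$$H^\sigma(u)-H^\sigma(u')=M_\Delta(u-u'). \tag{2.4}$$

*If $M$ is a P-matrix, then $H_B^\sigma$ maps $R^B$ bijectively onto itself, and*

$$\|u-u'\|\le\kappa_\infty\|H_B^\sigma(u)-H_B^\sigma(u')\|\qquad(u,u'\in R^B). \tag{2.5}$$

*Proof.* Put $d=u-u'$. The increments of $a_i$, $v_i$ and $g_i$ from $u'$ to $u$ all lie between $d_i$ and $(Md)_i$. The same is then true for a minimum or maximum of these functions. This gives (2.4).

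If $d\in R^B$, replace the diagonal elements of $\Delta$ outside $B$ by zero. Then $M_\Delta d=H_B^\sigma(u)-H_B^\sigma(u')$, and (2.5) follows. So the continuous map $H_B^\sigma:R^B\to R^B$ is injective and has a closed image. By invariance of domain the image is also open. Hence it is all of $R^B$. □

**Theorem 2.5.** *Let $M$ be a P-matrix. Then every $H^\sigma$ has exactly one zero $\bar u^\sigma$, and $\bar u^\sigma\in FEA_\sigma$. The polytope*

$$E^*:=\operatorname{conv}\{\bar u^\sigma\mid\sigma\in\{-1,1\}^n\}$$

*is an enclosure for $\mathcal C$, and it is contained in every compact convex enclosure for $\mathcal C$. If $E^*$ satisfies (A), it is also contained in every compact convex enclosure for $\mathcal C_0$.*

*Conversely, let $M$ be arbitrary, $\alpha=\emptyset$ and all $\gamma_i=\infty$. If all sets $FEA_\sigma$ are nonempty for every $w\in R^n$, then $M$ is a P-matrix.*

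*Proof.* The assertions on $\bar u^\sigma$ and $\mathcal C$ follow from Lemma 2.4 with $B=\mathcal I$ and from Theorem 2.2.

Suppose that $E^*$ satisfies (A), and let $E$ be a compact convex enclosure for $\mathcal C_0$. An almost linear problem with a P-matrix has exactly one solution [3, Theorem 2.3]. Hence $E\cap E^*$ is an enclosure for $\mathcal C_0$. It satisfies (A), so by Theorem 2.2 it contains every $\bar u^\sigma$.

For the converse, suppose that $M$ is not a P-matrix. Then there is a $d\ne0$ with $d_i(M^Td)_i\le0$ for all $i$ [6, Theorem 3.3.4]. Choose $\sigma$ with $\Sigma d\ge0\ge\Sigma M^Td$, and take $w=-\sigma$. A vector $u\in FEA_\sigma$ would satisfy $\Sigma u\ge0$ and $\Sigma Mu\ge\mathbf 1$. This gives the contradiction

$$0<(\Sigma d)^T\Sigma Mu=(\Sigma M^Td)^T\Sigma u\le0.\qquad\square$$

If all $\gamma_i=\infty$, then $\bar u^\sigma$ is found by solving one linear complementarity problem whose matrix is a principal submatrix of $\Sigma M\Sigma$.

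## 3 Discussion for the Sparse Case

In the graph of $M$, two indices $i\neq j$ are adjacent if $m_{ij}\ne0$ or $m_{ji}\ne0$. Let $B(k,L)$ be the set of indices at distance at most $L$ from $k$, and let $b_L:=\max_k|B(k,L)|$.

We call a family $\{u^\sigma\}$ *$L$-local* if each component $u_k^\sigma$ depends only on the signs $\sigma_j$ with $j\in B(k,L)$. Such a family is given by at most $n2^{b_L}$ numbers. The number $h_i^{\sigma_i}(u^\sigma)$ then depends only on the signs in $B(i,L+1)$. So the hypothesis of Theorem 2.1 reduces to at most $3n2^{b_{L+1}}$ linear inequalities, which can be checked without knowing whether $M$ is a P-matrix. The bound (1.5) comes from a $0$-local family (see Theorem 5.1).

In the rest of this section $M$ is a P-matrix, $\kappa\ge\kappa_\infty$ is a given number, and

$$\mu:=\max\{1,\|M\|\},\qquad\theta:=\Big(1+\frac1{2\kappa\mu}\Big)^{-1}.$$

Note that $\kappa\ge1$ and $\|M_\Delta\|\le\mu$. We need a decay estimate of the kind known for inverses of band matrices [7] and for sparse nonlinear programs [15]. Its proof uses the standard device of exponential weights.

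**Lemma 3.1.** *If $(M_\Delta d)_i=0$ for all $i\in B(k,L)$, then $|d_k|\le2\kappa\theta^L\|d\|$.*

*Proof.* Replace the diagonal elements of $\Delta$ outside $B(k,L)$ by zero. Then $(M_\Delta d)_i=d_i$ for $i\notin B(k,L)$.

Put $\omega_i:=\theta^{\min\{\operatorname{dist}(i,k),L\}}$ and $z_i:=\omega_id_i$. For adjacent $i,j$ we have $|\omega_j-\omega_i|\le(\theta^{-1}-1)\omega_j$. From

$$(M_\Delta z)_i=\omega_i(M_\Delta d)_i+\Delta_{ii}\sum_{j}m_{ij}(\omega_j-\omega_i)d_j$$

we obtain $\|M_\Delta z\|\le\theta^L\|d\|+\|z\|/(2\kappa)$. Since $\|z\|\le\kappa\|M_\Delta z\|$, it follows that $|d_k|=|z_k|\le\|z\|\le2\kappa\theta^L\|d\|$. □

**Theorem 3.2.** *Let $M$ be a P-matrix, let $0<\varepsilon\le1$, and put $\bar r:=\max_\sigma\|\bar u^\sigma\|$. Let $L$ be an integer with*

$$L\ge3\kappa\mu\ln(16\kappa^3\mu^2/\varepsilon).$$

*Then there is an $L$-local family with*

$$u^\sigma\in FEA_\sigma,\qquad\|u^\sigma-\bar u^\sigma\|\le\varepsilon\bar r\qquad\text{for all }\sigma.$$

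*If $M$ is stored by its nonzero elements, this family and the bounds (2.1) can be computed with $O(n\,b_L^3\,6^{b_L})$ arithmetic operations and comparisons.*

*Proof.* Put $\rho:=\max_i\max\{|h_i^+(0)|,|h_i^-(0)|\}$ and $\eta:=\varepsilon\rho/(2\kappa\mu)$. Then $\eta\le\rho$. From (2.4) and $H^\sigma(\bar u^\sigma)=0$ we get $\rho\le\mu\bar r$.

By Lemma 2.4, for every $B\subseteq\mathcal I$ there is a unique $z^{\sigma,B}\in R^B$ with

$$h_i^{\sigma_i}(z^{\sigma,B})=\eta\sigma_i\qquad(i\in B). \tag{3.1}$$

It depends only on the signs in $B$, and (2.5) gives $\|z^{\sigma,B}\|\le\kappa(\rho+\eta)\le2\kappa\rho$. Write $z^\sigma:=z^{\sigma,\mathcal I}$. By (2.5) we also have $\|z^\sigma-\bar u^\sigma\|\le\kappa\eta$.

Define the $L$-local family by

$$u_k^\sigma:=z_k^{\sigma,B(k,L)}.$$

By (2.4) and (3.1), Lemma 3.1 applies to $d=z^{\sigma,B(k,L)}-z^\sigma$, and $\|d\|\le4\kappa\rho$. Since $\ln\theta^{-1}\ge1/(3\kappa\mu)$, the choice of $L$ gives

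$$|u_k^\sigma-z_k^\sigma|\le8\kappa^2\rho\,\theta^L\le\frac{\varepsilon\rho}{2\kappa\mu^2}=\frac\eta\mu .$$

Using (2.4) once more, we obtain $\sigma_ih_i^{\sigma_i}(u^\sigma)\ge\eta-\mu\|u^\sigma-z^\sigma\|\ge0$. So $u^\sigma\in FEA_\sigma$. Moreover,

$$\|u^\sigma-\bar u^\sigma\|\le\kappa\eta+\eta/\mu\le2\kappa\eta=\varepsilon\rho/\mu\le\varepsilon\bar r .$$

It remains to count the operations. To solve (3.1), select for each $i\in B$ one of the at most three affine functions in $h_i^{\sigma_i}$. Solve the resulting linear system and test whether its solution satisfies (3.1). The matrix of this system is $I-\Delta+\Delta M_{BB}$ for some $\Delta$ of order $|B|$. It is nonsingular because $M_{BB}$ is a P-matrix. There are $n$ centres $k$, at most $2^{b_L}$ sign patterns on each ball, and at most $3^{b_L}$ selections. Each system costs $O(b_L^3)$ operations. □

Thus each endpoint in (2.1) is within $\varepsilon\bar r$ of the best one that is valid for $\mathcal C$. If $\kappa$, $\mu$, $\varepsilon$ and the maximal degree of the graph are fixed, the cost is $O(n)$. For half-bandwidth $p$ we have $b_L\le2pL+1$. So for fixed $p,\kappa,\mu$, the cost is $n$ times a polynomial in $1/\varepsilon$. The constants grow rapidly with $\kappa\mu$, and the result concerns well-conditioned problems only.

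## 4 Discussion for the Case of an Unknown Active Set

One might hope to remove (A) from Theorem 2.2 by using a more elaborate finite test. We show that no such test exists. A different undecidability result for solvability under perturbations, with a topological proof, is due to Franek and Krčál [8].

**Theorem 4.1.** *There are an integer $n$ and a vector $\gamma\in\{0,1\}^n$ with the following property. For $\hat x=\mathbf 1$, the set of rational pairs $(M,w)$ for which $[-1,1]^n$ is an enclosure for $\mathcal C_0$ is not recursively enumerable.*

The class $\mathcal C_0$ does not depend on the partition. The theorem therefore concerns exactly the conclusion $|x^*-\hat x|\le r$ of (1.5), with $r=\mathbf 1$.

Let $\mathcal F$ be the set of continuous nondecreasing functions $f$ on $[0,1]$ with $0\le f(t)\le t$. We say that $f=(f_1,\dots,f_m)\in\mathcal F^m$ *avoids* a set $W\subseteq[0,1]^m\times[0,1]^m$ if

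$$(t,f_1(t_1),\dots,f_m(t_m))\notin W\qquad\text{for all }t\in[0,1]^m.$$

**Lemma 4.2.** *Let $W=W_1\cup\dots\cup W_p$, where each $W_l$ is defined in $[0,1]^{2m}$ by finitely many non-strict rational linear inequalities. One can compute rational $M,w$ and a vector $\gamma\in\{0,1\}^n$ such that, for $\hat x=\mathbf 1$, the cube $[-1,1]^n$ is an enclosure for $\mathcal C_0$ if and only if no $f\in\mathcal F^m$ avoids $W$. Here $n$ and $\gamma$ depend only on $m$, $p$ and the number of inequalities.*

*Proof.* For $\xi,s\in R^m$ and $z\in R^p$ consider the inequalities

$$1\le\xi_i\le2,\qquad s_i\le1,\qquad z_1+\dots+z_p\ge1,\qquad\ell(\xi-\mathbf 1,s)+C(1-z_l)\ge0.$$

The last one is imposed for every $l$ and every defining inequality $\ell\ge0$ of $W_l$. The rational constant $C$ bounds all $|\ell|$ on $[0,1]^{2m}$. Write the whole list as $\ell_j(\xi,s,z)\ge0$, and introduce one more variable $\lambda_j$ for each $j$.

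For $x=(\xi,s,z,\lambda)$, let the components of $F$ belonging to $\xi_i$, $s_i$, $z_l$ and $\lambda_j$ be, respectively,

$$\varphi_i(\xi_i)-s_i,\qquad0,\qquad1-z_l,\qquad\ell_j(\xi,s,z).$$

Take $\gamma_i=1$ for the variables $\xi_i$ and $\gamma_i=0$ for the others. Let $w$ be the value of $F(\mathbf 1)$ when all $\varphi_i(1)=0$. Then $\mathcal C_0$ consists exactly of these problems, with continuous nondecreasing $\varphi_i$ satisfying $|\varphi_i(t)|\le|t-1|$. The functions $f_i(t):=\varphi_i(1+t)$, $t\in[0,1]$, range over all of $\mathcal F$.

At any solution we have $\xi_i>0$, hence $s_i=f_i(\xi_i-1)$. Also $z\in\{0,1\}^p$, and some $z_l$ equals $1$. Therefore $(\xi-\mathbf 1,s)\in W_l$, and $f$ does not avoid $W$.

Conversely, let $(t,s)\in W_l$ with $s_i=f_i(t_i)$. Take $\xi=\mathbf 1+t$, let $z$ be the $l$-th unit vector, and take $\lambda=0$. This gives a solution in $[0,2]^n=\hat x+[-1,1]^n$. □

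*Proof of Theorem 4.1.* By Minsky [9, Chapter 14], there is a two-counter machine such that the set of initial counter values from which it never halts is not recursively enumerable. In each step it either increments a counter, or tests a counter for zero and decrements it if it is positive. By recording the parity of the number of steps in the state, we may assume that every step changes the state.

We use Minsky's prime power encoding. If after $k$ steps the state is $q_k$ and the counters are $c_1,c_2$, put $N_k:=2^{c_1}3^{c_2}5^k$. A step from a non-halting state has the form

$$(q,N)\mapsto(q',\nu N),\qquad\nu\in\{5,\,10,\,15,\,5/2,\,5/3\},$$

where $q'\ne q$ and $\nu$ are determined by $q$ and by the residue $j$ of $N$ modulo $6$. In particular, the integers $N_k$ increase strictly.

Take one function $f_0\in\mathcal F$, and one function $f_P\in\mathcal F$ for each of the symbols $P=R_j$ ($j$ modulo $6$) and $P=A_q$ ($q$ a state). Put

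$$\delta:=f_0(1),\qquad d_P(t):=f_P(t)-t/2 .$$

Consider the following rules.

(a) $\delta>0$ and $N_0\delta<1$.

(b) $d_{R_1}(\delta)>0$ and $d_{A_{q_0}}(N_0\delta)>0$.

(c) If $\delta\le t\le1-\delta$ and $d_{R_j}(t)\ge0$, then $d_{R_{j+1}}(t+\delta)>0$.

(d) If the non-halting state $q$ and the residue $j$ determine $(q',\nu)$, and if $\delta\le t\le1$, $d_{A_q}(t)\ge0$ and $d_{R_j}(t)\ge0$, then $\nu t<1$ and $d_{A_{q'}}(\nu t)>0$.

Each instance of a rule evaluates each function at most once. All premises are non-strict and all conclusions are strict. So the violations form a finite union $W$ of polytopes as in Lemma 4.2. For example, the violations of (c) are given by

$$t_0=1,\quad s_0\le t_{R_j},\quad t_{R_{j+1}}=t_{R_j}+s_0,\quad s_{R_j}\ge t_{R_j}/2,\quad s_{R_{j+1}}\le t_{R_{j+1}}/2 .$$

The functions avoid $W$ if and only if they obey (a)–(d). The input $N_0$ affects only coefficients in the description of $W$. By Lemma 4.2, it remains to show that the rules can be obeyed if and only if the machine halts.

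*Suppose that the rules are obeyed.* By (b) and (c), $d_{R_j}(N\delta)>0$ for every integer $N\equiv j$ with $1\le N\le1/\delta$. By (a), (b), (d) and induction, $N_k\delta<1$ and $d_{A_{q_k}}(N_k\delta)>0$ for every configuration of the run. Since the $N_k$ increase strictly, the run is finite.

*Suppose that the machine halts after $K$ steps.* Put $Z:=N_K+1$, $\delta:=1/Z$ and $f_0(t):=\delta t$. Choose $0<\epsilon_1<\dots<\epsilon_Z<\delta/2$, and put $\zeta_k:=16^{k-K}\delta/4$. We assign intervals to the symbols as follows:

- to $R_j$, the intervals with centre $N\delta$ and radius $\epsilon_N$, for $N\equiv j$ and $1\le N\le Z$;
- to $A_q$, the intervals with centre $N_k\delta$ and radius $\zeta_k$, for all $k\le K$ with $q_k=q$.

Let $D_P(t)$ be the maximum of $-1$ and of the numbers $(\text{radius}-|t-\text{centre}|)$, taken over the intervals of $P$. Define

$$f_P(t):=t/2+tD_P(t)/4 .$$

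We have $|D_P|\le1$, and $D_P$ has Lipschitz constant $1$. So $d_P$ has Lipschitz constant $1/2$ on $[0,1]$ and vanishes at $0$. Hence $f_P\in\mathcal F$. For $t>0$, we have $d_P(t)\ge0$ exactly on the closed intervals of $P$, and $d_P(t)>0$ in their interiors.

Rules (a) and (b) hold by construction. In (c), $t$ lies within $\epsilon_N$ of some $N\delta$ with $N\equiv j$ and $N<Z$. The conclusion follows from $\epsilon_N<\epsilon_{N+1}$.

In (d), $t$ lies within $\zeta_k$ of some $N_k\delta$ with $q_k=q$ and $k<K$. It also lies within $\epsilon_N$ of some $N\delta$ with $N\equiv j$. Both radii are less than $\delta/2$, so $N=N_k$. Hence $q'=q_{k+1}$ and $\nu N_k=N_{k+1}$, and

$$|\nu t-N_{k+1}\delta|\le15\zeta_k<\zeta_{k+1}\le\delta/4 .$$

This gives both conclusions of (d). □

**Remark 4.3.** Theorem 4.1 also excludes every complete system of finite, effectively checkable certificates for enclosures of $\mathcal C_0$. Its proof uses components with $\gamma_i=0$. We do not know whether the question for $\mathcal C_0$ without (A) is decidable when all $\gamma_i=\infty$.

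## 5 Comparison of Error Bounds

We now compare the new bounds with (1.5) and (1.6).

**Theorem 5.1.** *Let $\alpha,\beta$ be given by (1.4), and let $\gamma\in[0,\infty]^n$ be arbitrary.*

1. *If $z\in FEA(\tilde M,\tilde q)$ and $r=\tilde x+z$, then $\Sigma r\in FEA_\sigma$ for every $\sigma$. Hence (1.5) holds without any slope condition. If in addition $M$ is a P-matrix, then $E^*\subseteq\{u\mid|u|\le r\}$.*
2. *If all components of $w$ are negative, then $FEA(\tilde M,\tilde q)\ne\emptyset$ if and only if $M$ is an H-matrix with positive diagonal.*
3. *If $M$ is a P-matrix, then $\|u\|_p\le\kappa_p\|\min\{\hat x,w\}\|_p$ for all $u\in E^*$ and $1\le p\le\infty$.*

*Proof.* For part 1, put $u=\Sigma r$. We have $r\ge\tilde x\ge0$ and $\tilde Mr+\tilde y=\tilde Mz+\tilde q\ge0$. Therefore

$$\sigma_iv_i(u)\ge\sigma_iw_i+(\tilde Mr)_i\ge\sigma_iw_i-\tilde y_i .$$

If $\sigma_i=1$ or $i\in\beta$, the right side is nonnegative. Since $\sigma_iu_i\ge0$, we then also have $\sigma_ig_i(u)\ge0$. If $\sigma_i=1$, then $a_i(u)=\hat x_i+r_i\ge0$. If $\sigma_i=-1$ and $i\in\alpha$, then $a_i(u)=-z_i\le0$. Thus $u\in FEA_\sigma$. The remaining assertions follow from Theorems 2.1 and 2.5.

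In part 2 we have $\alpha=\emptyset$ and $\tilde q=w$. Feasibility is therefore equivalent to the existence of a $z\ge0$ with $\tilde Mz>0$. For a matrix with nonpositive off-diagonal elements, this characterizes the nonsingular M-matrices [11].

For part 3, formula (2.4) gives $\bar u^\sigma=-M_\Delta^{-1}H^\sigma(0)$ for some $\Delta$. From (1.4) and (1.7) we read off $|H^\sigma(0)|\le|\min\{\hat x,w\}|$. This proves the estimate for the vectors $\bar u^\sigma$, and hence for their convex hull. □

For H-matrices with positive diagonal, part 1 and [3, Theorem 4.1] show that $E^*$ also lies within the bound of [1]. Part 1 further removes the non-degeneracy condition and the approximating sequence from [3, Theorem 3.1].

Part 2 answers the question raised in [3] in the negative. For a P-matrix that is not an H-matrix, the single feasible vector can fail to exist however small the residual is. By Theorem 2.5, the family $\{u^\sigma\}$ always exists.

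## 6 Examples and Remarks

Both examples can be checked by hand.

**Example 6.1.** For $\tau\ge0$ let

$$M=\begin{bmatrix}1&\tau\\-\tau&1\end{bmatrix},\qquad\hat x=\begin{bmatrix}2\\2\end{bmatrix},\qquad w=\begin{bmatrix}-1\\-1\end{bmatrix},\qquad\gamma_1=\gamma_2=\infty .$$

Then $M$ is a P-matrix, and (1.4) gives $\alpha=\emptyset$. The four vectors $\bar u^\sigma$ are

$$\begin{bmatrix}0\\0\end{bmatrix},\qquad\begin{bmatrix}1\\0\end{bmatrix},\qquad\begin{bmatrix}0\\1\end{bmatrix},\qquad\frac1{1+\tau^2}\begin{bmatrix}1-\tau\\1+\tau\end{bmatrix}.$$

Their convex hull satisfies (A), so it is the least compact convex enclosure even for $\mathcal C_0$. For every $\tau$ and every admissible $\varphi$ it gives

$$\|x^*-\hat x\|\le\max\Big\{1,\frac{1+\tau}{1+\tau^2}\Big\}\le\frac{1+\sqrt2}2 .$$

The best bound of the form (1.5) is $r=\mathbf 1/(1-\tau)$ if $\tau<1$, and there is none if $\tau\ge1$. The right side of (1.6) for $p=\infty$ is at least $1+\tau$, as the choice $\Delta=\operatorname{diag}(1,0)$ shows. So the gain over each of these bounds can be arbitrarily large.

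**Example 6.2.** Let $\hat x=0$, $\alpha=\mathcal I$ and all $\gamma_i=\infty$. Then (A) holds for every set. The zeros of $H^\sigma$ are the solutions of $LCP(M_{JJ},w_J)$ with $J=\{i\mid\sigma_i=1\}$, extended by zeros. Likewise, every feasible vector of this subproblem gives an element of $FEA_\sigma$.

By Theorem 2.2, a compact convex enclosure for all $\varphi$ with $\varphi(0)=w$ therefore exists if and only if every principal subproblem $LCP(M_{JJ},w_J)$ is feasible. This is a counterpart, for one fixed vector $w$ and nonlinear $\varphi$, of Cottle's characterization of completely-Q matrices [5].

For instance, let $n\ge2$, $M=\mathbf 1\mathbf 1^T$ and $w=-\mathbf 1$. We may take $u^\sigma=0$ for $J=\emptyset$, and otherwise any unit vector with index in $J$. So there is always a solution with $x_1^*+\dots+x_n^*\le1$. Here $M$ is singular, and neither (1.5) nor (1.6) applies.

**Remark 6.3.** Theorem 2.1 holds for every partition. Rounding errors in the comparisons (1.4) therefore do not affect its validity. If only an interval $\underline w\le w\le\overline w$ is available, one may use $\underline w$ in $h_i^+$ and $\overline w$ in $h_i^-$. The resulting polyhedra are contained in the sets $FEA_\sigma$, so Theorem 2.1 still applies.

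## References

[1] G.E. Alefeld and X. Chen, A regularized projection method for complementarity problems with non-Lipschitzian functions, *Math. Comp.* **77**, 379–395 (2008).

[2] G.E. Alefeld, X. Chen and F.A. Potra, Numerical validation of solutions of linear complementarity problems, *Numer. Math.* **83**, 1–23 (1999).

[3] G. Alefeld and Z. Wang, Bounding the error for approximate solutions of almost linear complementarity problems using feasible vectors, *J. Numer. Anal. Ind. Appl. Math.*, manuscript version.

[4] X. Chen and S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, *Math. Prog. Ser. A* **106**, 513–525 (2006).

[5] R.W. Cottle, Completely-Q matrices, *Math. Prog.* **19**, 347–351 (1980).

[6] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[7] S. Demko, W.F. Moss and P.W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* **43**, 491–499 (1984).

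[8] P. Franek and M. Krčál, Robust satisfiability of systems of equations, *J. ACM* **62** (2015); arXiv:1402.0858.

[9] M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

[10] C. Miranda, Un'osservazione su un teorema di Brouwer, *Boll. Un. Mat. Ital.* (2) **3**, 5–7 (1940).

[11] R.J. Plemmons, M-matrix characterizations I: nonsingular M-matrices, *Linear Algebra Appl.* **18**, 175–188 (1977).

[12] J. Rohn, An existence theorem for systems of nonlinear equations, *Z. Angew. Math. Mech.* **60**, 345 (1980).

[13] J. Rohn, Systems of linear interval equations, *Linear Algebra Appl.* **126**, 39–78 (1989).

[14] J. Rohn, Solvability of systems of linear interval equations, *SIAM J. Matrix Anal. Appl.* **25**, 237–245 (2003).

[15] S. Shin, M. Anitescu and V.M. Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs, *SIAM J. Optim.* **32**, 1156–1183 (2022).

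[16] Z. Wang and Y. Yuan, Componentwise error bounds for linear complementarity problems, *IMA J. Numer. Anal.* **31**, 348–357 (2011).
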